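\documentclass[aps,pra,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{alg}{Algorithm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Nearly sample-optimal quantum Boltzmann machine learning of ground-state energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum Boltzmann machine approximates a ground-state energy by minimizing the energy over a family of thermal states with $J$ parameters. Patel, Koch, Patel, and Wilde showed that, at fixed energy scales, $\widetilde O(J^3\eps^{-4})$ thermal-state samples suffice to reach an $\eps$-stationary point. Here we give a polynomial-time algorithm that uses $\widetilde O(J^{3/2}\eps^{-3})$ samples. With high probability, it returns an approximate second-order stationary point whose energy is at most the initial energy. No locality is assumed, and $J^{3/2}$ can be replaced by $\kappa^3$, where $\kappa$ is the largest norm of a trial Hamiltonian with a unit parameter vector. We prove that this sample complexity is optimal up to logarithmic factors in a black-box model, even when exponentially many quantum queries to the Hamiltonians are allowed. Our algorithm rests on an estimator of the entire gradient or Hessian that consumes three thermal states and has dimension-free noise.
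\end{abstract}
\maketitle

\section{Introduction}

Variational methods bound a ground-state energy from above by searching over a family of trial states. For a quantum Boltzmann machine (QBM)~\cite{Amin,KW}, the trial states are the thermal states of a parameterized Hamiltonian. Preparing them can be expensive, so the number of copies consumed is a natural measure of cost.

Patel, Koch, Patel, and Wilde~\cite{PKPW} proved that this number is polynomial. They constructed a circuit for each partial derivative of the energy and combined it with stochastic gradient descent. Later work on QBMs has treated natural gradients~\cite{PW} and hidden units~\cite{Wilde}, and the convex problem of generative modeling has its own guarantees~\cite{CB}. We know of no later improvement of the bound of~\cite{PKPW} for energy minimization, and of no corresponding lower bound.

Two other lines of work bear on the question. First, Chen and Gily\'en~\cite{CG} constructed measurements that preserve a thermal state on average (see also~\cite{CJLY}). They used them to estimate $M$ bounded observables, each to accuracy $\eps$, from $O(\eps^{-2}\log M)$ copies. Inserted into the algorithm of~\cite{PKPW}, this saves one factor of the number of parameters.

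Second, in classical stochastic optimization, variance reduction lowers the cost of finding an $\eps$-stationary point from $\eps^{-4}$ to $\eps^{-3}$~\cite{Spider}, and it can be driven by Hessian estimates~\cite{Shen,ACDFSS}. The exponent three is optimal for abstract derivative oracles~\cite{ACDFSS,ACDFSW,Paczolay}. Those lower bounds do not cover QBMs, where the algorithm holds the sampled states and can query the Hamiltonians coherently.

\section{Summary of main results}

We use the setting of~\cite{PKPW}, without its locality assumptions. On $n$ qubits, let
\begin{equation}
H=\sum_{k}\alpha_kH_k,\qquad G(\theta)=\sum_{j=1}^J\theta_jG_j,\qquad
\rho(\theta)=\frac{e^{-G(\theta)}}{\Tr[e^{-G(\theta)}]},\qquad f(\theta)=\Tr[H\rho(\theta)],
\end{equation}
where $\alpha_k>0$ and the $H_k$ and $G_j$ are Hermitian with norm at most one. An algorithm has block encodings of the $H_k$ and $G_j$, can draw $k$ with probability $\alpha_k/\|\alpha\|_1$, and can request a sample of $\rho(\theta)$ for any $\theta\in\R^J$. It starts at a point $\theta_0$, with gap $\Delta\coloneqq f(\theta_0)-\inf f$. It also knows numbers $\Lambda$ and $\kappa$ such that
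\begin{equation}
\|H\|\le\Lambda\le\|\alpha\|_1,\qquad \max_{\|v\|=1}\|G(v)\|\le\kappa\le\sqrt J .\label{eq:scales}
\end{equation}
The choice $\Lambda=\|\alpha\|_1$, $\kappa=\sqrt J$ is always available.

The main theorem of~\cite{PKPW} produces iterates satisfying $\min_m\E\|\nabla f(\theta_m)\|\le\eps$ from
\begin{equation}
\widetilde O\!\left(J^3\|\alpha\|_1^3\,\Delta/\eps^4\right)\label{eq:old}
\end{equation}
samples. For $\Delta\ge\eps/\kappa$, our Theorem~\ref{thm:upper} reduces this number to
\begin{equation}
\widetilde O\!\left(\kappa^3\Lambda^2\Delta/\eps^3\right)\le\widetilde O\!\left(J^{3/2}\|\alpha\|_1^2\,\Delta/\eps^3\right).\label{eq:new}
\end{equation}
Up to logarithms, the saving is a factor of at least $J^{3/2}\|\alpha\|_1/\eps$. It is larger when many generators anticommute. For example, if the $G_j$ are all the quartic Majorana monomials, then one can take $\kappa=O(J^{1/4})$~\cite[Theorem~1.5]{HO}, and the dependence on $J$ is $J^{3/4}$.

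The guarantee is also stronger. The algorithm returns a single point. With high probability, this point has a small gradient, has no direction of substantial negative curvature, and has energy at most $f(\theta_0)$.

Theorem~\ref{thm:lower} shows that~\eqref{eq:new} is optimal for black-box algorithms, jointly in all its parameters and up to logarithmic factors. It applies to every algorithm that finds an $\eps$-stationary point without substantially raising the energy. Some condition on the energy is necessary, because stationarity alone can be achieved with no samples at all.

\begin{proposition}[Stationarity without Samples]\label{prop:free}
If $\theta$ is uniform on $[-R,R]^J$ with $R=J\Lambda^2/\eps^2$, then $\E\|\nabla f(\theta)\|\le\eps$.
\end{proposition}

The next sections describe the constructions. The proofs are in the appendices.

\section{Observables for the gradient and Hessian}

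Write $\langle X\rangle\coloneqq\Tr[X\rho(\theta)]$, $X\circ Y\coloneqq\frac12(XY+YX)$, and $X(t)\coloneqq e^{-iG(\theta)t}Xe^{iG(\theta)t}$. For $v\in\R^J$, let $G_v\coloneqq G(v)$, and let $\partial_v$ be the derivative along $v$. The quantum belief propagation formula~\cite{Hastings}, in the form given in~\cite{PKPW}, reads
\begin{equation}
\partial_v\rho=-\Phi_v\circ\rho+\langle G_v\rangle\rho,\qquad \Phi_v\coloneqq\Phi(G_v),\qquad
\Phi(X)\coloneqq\int_\R dt\,p(t)X(t).\label{eq:qbp}
\end{equation}
Here $p(t)=\frac2\pi\ln|\coth(\pi t/2)|$ is a probability density with Fourier transform $\tanh(\nu/2)/(\nu/2)$.

The derivatives of $f$ contain products of up to three expectation values. We therefore express them as expectations in $\rho(\theta)^{\otimes3}$, which is itself a thermal state. Define
\begin{align}
O(u)&\coloneqq-(H\circ\Phi_u)\otimes I\otimes I+H\otimes G_u\otimes I,\\
O(u,v)&\coloneqq\big[(H\circ\Phi_u)\circ\Phi_v-H\circ\partial_v\Phi_u\big]\otimes I\otimes I+2H\otimes G_u\otimes G_v\notag\\
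&\qquad-\big[(H\circ\Phi_u)\otimes G_v+(H\circ\Phi_v)\otimes G_u+H\otimes(G_u\circ\Phi_v)\big]\otimes I .
\end{align}
We say that an observable has \emph{weight} $a$ if it equals $a\,\E[A]$, where $A$ is a random Hermitian operator with $\|A\|\le1$ whose block encoding can be sampled and implemented efficiently.

\begin{proposition}[Derivatives]\label{prop:der}
The expectations of $O(u)$ and $O(u,v)$ in $\rho(\theta)^{\otimes3}$ are $\partial_uf$ and $\partial_v\partial_uf$. These observables have weights $2\|\alpha\|_1\|u\|_1$ and $7\|\alpha\|_1\|u\|_1\|v\|_1$. For unit vectors $u$ and $v$,
\begin{equation}
\|O(u)\|\le2\kappa\Lambda,\qquad\|O(u,v)\|\le7\kappa^2\Lambda,\qquad
|\partial_v^2f|\le6\kappa^2\Lambda,\qquad|\partial_v^3f|\le26\kappa^3\Lambda .\label{eq:derbounds}
\end{equation}
\end{proposition}

\section{Quantum algorithm for derivative estimation}

Estimating the gradient entry by entry, even from shared copies, gives noise of Euclidean norm of order $\sqrt J\Lambda$ per copy. For the Hessian, the corresponding bound is of order $J\Lambda$. The following lemma replaces these by $\kappa\Lambda$ and $\kappa^2\Lambda$.

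\begin{lemma}[Single-Copy Vector Estimation]\label{lem:one}
Let $\tau$ be the thermal state of a Hamiltonian $\Gamma$, let $O_1,\dots,O_M$ have weight $a$, and let $\mu_i\coloneqq\Tr[O_i\tau]$. Let $V$ be a set of unit vectors in $\R^M$, put $\|y\|_V\coloneqq\sup_{v\in V}|v\cdot y|$, and suppose that $\|\sum_iv_iO_i\|\le s$ for all $v\in V$. For every $\xi\in(0,1)$, one copy of $\tau$ suffices to produce a random vector $Y$ such that
\begin{equation}
\|Y\|_V\le2s\ \text{ always},\qquad\|\E Y-\mu\|_V\le\xi s .
\end{equation}
The procedure uses $\widetilde O(1+M^2a^2/s^2)$ block encodings and units of evolution time under $\Gamma$.
\end{lemma}

The procedure applies the measurement of~\cite{CG} many times to the same copy, each time for a randomly chosen $O_i$. Averaged over outcomes, the state remains thermal, so the empirical mean is unbiased. Conditioned on outcomes, the state may be far from thermal. However, in \emph{every} state, the conditional mean of the next record has norm $O(s)$. The rest of the noise is a martingale, which averages away without further copies. No mixing assumption is needed.

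\begin{proposition}[Derivative Estimators]\label{prop:est}
Let $v$ be a unit vector and $\xi\in(0,1)$. Three copies of $\rho(\theta)$ suffice to estimate any one of
\begin{equation}
\frac{\nabla f(\theta)}{\kappa\Lambda},\qquad\frac{\nabla^2f(\theta)\,v}{\kappa^2\Lambda},\qquad\frac{\nabla^2f(\theta)}{\kappa^2\Lambda},
\end{equation}
in such a way that the estimate always has norm at most $14$ and its bias has norm at most $\xi$. The norm is Euclidean for vectors and the operator norm for matrices. The matrix estimate is symmetric.
\end{proposition}

\section{Energy minimization algorithm and its performance}

The algorithm takes very short steps and tracks the gradient by integrating Hessian estimates along its path. Normalized steps with periodic resets and negative-curvature moves come from~\cite{Spider}, and Hessian integration comes from~\cite{Shen,ACDFSS}.

In stating the algorithm, we measure parameters in units of $1/\kappa$ and energies in units of $\Lambda$. Thus $\kappa=\Lambda=1$, while $\eps$ and $\Delta$ stand for $\eps/(\kappa\Lambda)$ and $\Delta/\Lambda$.

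\begin{alg}[Variance-Reduced QBM Learning]
For a large universal constant $C$, set
\begin{equation}
\lambda=\ln\frac{2J}{\eps\delta},\qquad b=\lceil C\lambda/\eps^2\rceil,\qquad b'=\lceil C\lambda/\eps\rceil,\qquad h=1/b .
\end{equation}
All estimates are those of Proposition~\ref{prop:est} with $\xi=\eps/32$. Start at $\theta=\theta_0$, and let $g$ be the average of $b$ gradient estimates.

To make a \emph{step} along a unit vector $v$, draw $U$ uniformly from $[0,1]$, obtain an estimate $y$ of $\nabla^2f(\theta+Uhv)v$, and set $\theta\leftarrow\theta+hv$ and $g\leftarrow g+hy$. After every $b$th step, reset $g$ to the average of $b$ new gradient estimates.

Repeat the following.
\begin{enumerate}
\item If more than $4b/\eps$ steps have been made, abort and return $\theta$.
\item If $\|g\|>3\eps/4$, make one step along $-g/\|g\|$.
\item Otherwise, average $b'$ estimates of $\nabla^2f(\theta)$. If the smallest eigenvalue of the average is at least $-13\sqrt\eps$, return $\theta$. If not, make $\lceil b\sqrt\eps/2\rceil$ steps along a corresponding unit eigenvector.
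\end{enumerate}
\end{alg}

In the original units, the guarantee is as follows.

\begin{theorem}\label{thm:upper}
Let $0<\eps\le\kappa\Lambda$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$, the algorithm returns a point $\hat\theta$ satisfying
\begin{equation}
\|\nabla f(\hat\theta)\|\le\eps,\qquad\nabla^2f(\hat\theta)\succeq-14\sqrt{\kappa^3\Lambda\eps}\,I,\qquad f(\hat\theta)\le f(\theta_0),\label{eq:goal}
\end{equation}
and the number of thermal-state samples that it uses is
\begin{equation}
O\!\left(\left(\frac{\kappa^3\Lambda^2\Delta}{\eps^3}+\frac{\kappa^2\Lambda^2}{\eps^2}\right)\ln\frac{J\kappa\Lambda}{\eps\delta}\right).
\end{equation}
The number of queries and other operations is polynomial in $n$, $J$, $\|\alpha\|_1$, $\|\theta_0\|$, $1/\eps$, and $\ln(1/\delta)$.
\end{theorem}

The algorithm does not need to know $\Delta$. In view of the third-derivative bound in~\eqref{eq:derbounds}, the curvature tolerance in~\eqref{eq:goal} is the usual one for an approximate local minimum~\cite{NP}. Since $\|\nabla f\|\le2\kappa\Lambda$, running the algorithm with accuracy $\eps/2$ and $\delta=\eps/(4\kappa\Lambda)$ also gives $\E\|\nabla f(\hat\theta)\|\le\eps$, which is the criterion of~\cite{PKPW}.

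\section{Lower bound on sample complexity}

An algorithm with explicit Hamiltonians and unlimited time needs no samples. We therefore work in a black-box model, as in~\cite{CG}.

Our hard instances are diagonal. A \emph{query} is a unitary that is controlled by the computational basis state of an $n$-qubit register and depends on the instance only through the entries of $H,G_1,\dots,G_J$ at that basis state. This includes reading the entries in superposition, the standard block encodings, and controlled time evolution for any duration. Apart from the numbers of queries and samples, the algorithm is unrestricted. In particular, it may store samples and measure them jointly.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $L\coloneqq\ln(\kappa\Lambda/\eps)\ge C$, and suppose that
\begin{equation}
J\ge\max\{CL,\kappa^2\},\qquad n\ge CL^2,\qquad CL^{5/2}\eps/\kappa\le\Delta\le\Lambda .
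\end{equation}
There is a family of $n$-qubit instances satisfying~\eqref{eq:scales}, with $\|\alpha\|_1=\Lambda$, a common starting point $\theta_0$, and gap at most $\Delta$, for which the following holds. Suppose that a quantum algorithm makes at most $2^{n/4}$ queries, uses at most $N$ samples, and on each instance returns with probability at least $1/2$ a point satisfying
\begin{equation}
\|\nabla f(\hat\theta)\|\le\eps,\qquad f(\hat\theta)\le f(\theta_0)+\Lambda/40 .\label{eq:weak}
\end{equation}
Then $N\ge c\,\kappa^3\Lambda^2\Delta/(\eps^3L^{15/2})$.
\end{theorem}

Taking $\kappa=\sqrt J$ shows that the right side of~\eqref{eq:new} is also nearly optimal.

The instances hide a sequence of roughly $\kappa\Delta/\eps$ random keys, which are held alternately in two registers. While one register holds a key, a weak field guides the other toward the next key. Learning this field takes roughly $(\kappa\Lambda/\eps)^2$ samples, and every low-energy stationary point reveals the last key. Hidden paths and chains are familiar from classical lower bounds~\cite{Aldous,ACDFSW}. Here the chain must be realized by thermal states, with no other low-energy stationary points anywhere in $\R^J$.

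To make queries useless, we borrow from~\cite{CG} the idea of placing all information on a sparse random set of basis states. We use a separate set for each content of the registers, so that old samples reveal nothing about later keys.

\section{Discussion}

Theorem~\ref{thm:upper} is most useful when thermal-state preparation dominates the cost, because Lemma~\ref{lem:one} performs many measurements on each copy. For local Pauli generators, that overhead can be avoided. Remark~\ref{rem:local} attains the right side of~\eqref{eq:new}, without the curvature guarantee, using one Hadamard test per estimate.

The instances of Theorem~\ref{thm:lower} are nonlocal, so better bounds for explicitly given local Hamiltonians are not excluded. Neither is a speedup from a reversible circuit that prepares a purification of $\rho(\theta)$. As in~\cite{PKPW}, the guarantee is local, and we do not claim that $f(\hat\theta)$ is close to the true ground-state energy.

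\section{Conclusion and outlook}

We have determined, up to logarithmic factors, the black-box sample complexity of training a QBM to a stationary point without raising its energy. The same number of samples also suffices for second-order stationarity. It remains open to close the logarithmic gap and to find the complexity for geometrically local models.

\begin{thebibliography}{99}
\bibitem{Amin} M. H. Amin, E. Andriyash, J. Rolfe, B. Kulchytskyy, and R. Melko, Quantum Boltzmann machine, Phys. Rev. X \textbf{8}, 021050 (2018).
\bibitem{KW} M. Kieferov\'a and N. Wiebe, Tomography and generative training with quantum Boltzmann machines, Phys. Rev. A \textbf{96}, 062327 (2017).
\bibitem{PKPW} D. Patel, D. Koch, S. Patel, and M. M. Wilde, Quantum Boltzmann machine learning of ground-state energies, arXiv:2410.12935 (revised version).
\bibitem{PW} D. Patel and M. M. Wilde, Natural gradient and parameter estimation for quantum Boltzmann machines, Phys. Rev. A \textbf{112}, 052421 (2025).
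\bibitem{Wilde} M. M. Wilde, Fundamentals of quantum Boltzmann machine learning with visible and hidden units, arXiv:2512.19819.
\bibitem{CB} L. Coopmans and M. Benedetti, On the sample complexity of quantum Boltzmann machine learning, Commun. Phys. \textbf{7}, 274 (2024).
\bibitem{CG} C.-F. Chen and A. Gily\'en, Efficiently estimating quantum thermal properties from exponentially fewer samples, arXiv:2603.16845 (version of October 2026).
\bibitem{CJLY} H. Chen, J. Jiang, B. Li, and L. Ying, Thermal expectation estimation via single-trajectory Gibbs sampling with non-destructive measurements, arXiv:2603.21595.
\bibitem{Spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator, NeurIPS (2018).
\bibitem{Shen} Z. Shen, A. Ribeiro, H. Hassani, H. Qian, and C. Mi, Hessian aided policy gradient, ICML (2019).
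\bibitem{ACDFSS} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan, Second-order information in non-convex stochastic optimization: Power and limitations, arXiv:2006.13476.
\bibitem{ACDFSW} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, Lower bounds for non-convex stochastic optimization, arXiv:1912.02365.
\bibitem{Paczolay} G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli, Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds, arXiv:2610.03165.
\bibitem{HO} M. B. Hastings and R. O'Donnell, Optimizing strongly interacting fermionic Hamiltonians, arXiv:2110.10701.
\bibitem{Hastings} M. B. Hastings, Quantum belief propagation: An algorithm for thermal quantum systems, Phys. Rev. B \textbf{76}, 201102 (2007).
\bibitem{NP} Y. Nesterov and B. T. Polyak, Cubic regularization of Newton method and its global performance, Math. Program. \textbf{108}, 177 (2006).
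\bibitem{Aldous} D. Aldous, Minimization algorithms and random walk on the $d$-cube, Ann. Probab. \textbf{11}, 403 (1983).
\bibitem{GSLW} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe, Quantum singular value transformation and beyond, STOC (2019).
\bibitem{Pinelis} I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. \textbf{22}, 1679 (1994).
\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. \textbf{12}, 389 (2012).
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{BBBV} C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani, Strengths and weaknesses of quantum computing, SIAM J. Comput. \textbf{26}, 1510 (1997).
\end{thebibliography}

\appendix

\section{Preliminaries}

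\subsection{Notation}

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_1$ denotes the $\ell_1$ norm or the trace norm. We write $[M]=\{1,\dots,M\}$, and $\widetilde O$ hides polylogarithmic factors. We use the standard constructions of products, convex combinations, and Hamiltonian simulation from block encodings~\cite{GSLW}.

\subsection{Known results}

\begin{lemma}[Concentration]\label{lem:conc}
Let $X_1,\dots,X_m$ satisfy $\|X_i\|\le B$, and let $r>0$.
\begin{enumerate}
\item If they are martingale differences in a Euclidean space, then $\Pr[\max_k\|\sum_{i\le k}X_i\|\ge r]\le2e^{-r^2/(2mB^2)}$~\cite[Theorem~3.5]{Pinelis}.
\item If they are independent, centered, symmetric $J\times J$ matrices, then $\Pr[\|\sum_iX_i\|\ge r]\le2Je^{-r^2/(8mB^2)}$~\cite[Theorem~1.3]{Tropp}.
\end{enumerate}
\end{lemma}

The next statement is~\cite[Lemma~1]{CG}, together with the explicit formula in its proof, for unit inverse temperature and unit filter width.

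\begin{lemma}[Thermal-State-Preserving Measurement]\label{lem:cg}
Let $\tau=e^{-\Gamma}/\Tr[e^{-\Gamma}]$. There is a number $\omega=\Theta(1/\ln^2(2+\|\Gamma\|))$ with the following property. For every Hermitian $A$ with $\|A\|\le1$, there is a measurement with Kraus operators $K_{-1},K_0,K_1$ such that
\begin{equation}
\sum_yK_y\tau K_y^\dagger=\tau,\qquad K_1^\dagger K_1-K_{-1}^\dagger K_{-1}=\omega\Psi(A),
\end{equation}
where
\begin{equation}
\Psi(A)\coloneqq e^{1/8}\sqrt{2/\pi}\int_\R dt\,e^{-2t^2}\cos(t)\,e^{i\Gamma t}Ae^{-i\Gamma t}.
\end{equation}
It can be implemented to diamond-norm error $\zeta$ with $\widetilde O(1)$ controlled evolution time under $\Gamma$ and $\widetilde O(1)$ uses of a block encoding of $A$, the hidden factors being polylogarithmic in $\|\Gamma\|$ and $1/\zeta$.
\end{lemma}

A known upper bound may be used in place of $\|\Gamma\|$. The map $\Psi$ is linear, $\|\Psi(A)\|\le e^{1/8}\|A\|$, and $\Tr[\Psi(A)\tau]=\Tr[A\tau]$.

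\section{Justification for the upper bounds}

\subsection{Organization}

We first analyze the derivatives and their estimators. We then prove Theorem~\ref{thm:upper} and Proposition~\ref{prop:free}. Theorem~\ref{thm:lower} is proved in Appendix~\ref{app:lower}.

\subsection{Gradient and Hessian}

\begin{proof}[Proof of Proposition~\ref{prop:der}]
By~\eqref{eq:qbp}, every operator $X$ depending smoothly on $\theta$ satisfies
\begin{equation}
\partial_v\langle X\rangle=\langle\partial_vX\rangle-\langle X\circ\Phi_v\rangle+\langle X\rangle\langle G_v\rangle .\label{eq:rule}
\end{equation}
Taking $X=H$ gives $\partial_uf=-\langle H\circ\Phi_u\rangle+\langle H\rangle\langle G_u\rangle$, which is the expectation of $O(u)$. Applying~\eqref{eq:rule} to each of these three expectations gives the expectation of $O(u,v)$. This is the Hessian calculation of~\cite{PKPW}.

Duhamel's formula gives
\begin{equation}
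\partial_v\Phi_u=-i\int_\R dt\,p(t)\int_0^tds\,[G_v(s),G_u(t)].\label{eq:dphi}
\end{equation}
The Fourier transform of $p$ is $1-\nu^2/12+O(\nu^4)$. Hence $\int t^2p(t)\,dt=1/6$, and so $2\int|t|p(t)\,dt<1$. It follows that $\|\partial_v\Phi_u\|\le\|G_u\|\|G_v\|$. Also $\|\Phi_u\|\le\|G_u\|$ and $\|X\circ Y\|\le\|X\|\|Y\|$. Summing over the terms proves the first two bounds in~\eqref{eq:derbounds}.

For the weights, expand $H$, $G_u$, and $G_v$ into their terms, and sample the times in~\eqref{eq:qbp} and~\eqref{eq:dphi}. The operations $X\circ Y$, $\frac{i}{2}[X,Y]$, $X\otimes Y$, and $\pm X(t)$ preserve the class of block-encoded Hermitian operators of norm at most one. The same count of terms bounds the total coefficient by the stated weights. Any deficit is assigned to the zero operator.

Finally, fix a unit vector $v$ and let $Z=\Tr[e^{-G(\theta)}]$. The Dyson expansion gives
\begin{equation}
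\partial_v^ke^{-G(\theta)}=(-1)^k\,\E\big[e^{-s_0G(\theta)}G_ve^{-s_1G(\theta)}\cdots G_ve^{-s_kG(\theta)}\big],
\end{equation}
where $(s_0,\dots,s_k)$ is uniform on the probability simplex. H\"older's inequality with exponents $1/s_i$ bounds the trace norm by $\kappa^kZ$. Therefore $|\partial_v^kZ|\le\kappa^kZ$ and $|\partial_v^k(fZ)|\le\Lambda\kappa^kZ$. The Leibniz rule now gives $|\partial_v^kf|\le a_k\kappa^k\Lambda$, where $a_0=1$ and $a_k=1+\sum_{i<k}\binom kia_i$. Thus $a_1=2$, $a_2=6$, and $a_3=26$.
\end{proof}

\subsection{Derivative estimators}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Put $B=Ma/\omega$ and $R=\lceil32B^2s^{-2}\ln(2+2B/(\xi s))\rceil$. Perform $R$ rounds on the given copy. In round $r$, draw $i\in[M]$ uniformly, and draw $A$ with $a\,\E[A]=O_i$. Apply the measurement of Lemma~\ref{lem:cg} for $A$. If the outcome is $y$, record $Z_r=By\,e_i$, where $e_i$ is the $i$th standard basis vector. Let $\bar Z$ be the average of the records. Output $Y=\bar Z$ if $\|\bar Z\|_V\le2s$, and $Y=0$ otherwise.

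Let $\tau_r$ be the state before round $r$, conditioned on all earlier choices and outcomes. By linearity of $\Psi$, the conditional mean of $Z_r$ is
\begin{equation}
m_r=\big(\Tr[\Psi(O_i)\tau_r]\big)_{i=1}^M .
\end{equation}
The choices in each round are independent of the past, and each measurement preserves $\tau$ on average. Hence $\E\tau_r=\tau$, and so $\E\bar Z=\mu$. Moreover, for every history and every $v\in V$,
\begin{equation}
|v\cdot m_r|\le\Big\|\Psi\Big(\sum_iv_iO_i\Big)\Big\|\le e^{1/8}s<\tfrac32s .
\end{equation}
Therefore $\|\bar Z\|_V>2s$ implies $\|\sum_r(Z_r-m_r)\|\ge Rs/2$. The summands are martingale differences of norm at most $2B$. By Lemma~\ref{lem:conc}, this event has probability at most $2e^{-Rs^2/(32B^2)}\le\xi s/B$. Since $\|\bar Z\|\le B$, the truncation changes the mean by at most $\xi s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Apply Lemma~\ref{lem:one} with $\xi/7$ in place of $\xi$ and with $\tau=\rho(\theta)^{\otimes3}$, whose Hamiltonian is a sum of three copies of $G(\theta)$.

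For the gradient, use the observables $O(e_j)$, let $V$ be the unit sphere, and take $s=2\kappa\Lambda$. For the Hessian-vector product, use $O(e_j,v)$, the same $V$, and $s=7\kappa^2\Lambda$. For the Hessian, use $O(e_j,e_k)$, $V=\{uv^{\mathsf T}:\|u\|=\|v\|=1\}$, and $s=7\kappa^2\Lambda$. In the last case, $\|\cdot\|_V$ is the operator norm, and we symmetrize the output.

The hypotheses hold by Proposition~\ref{prop:der}, because the observables are linear in each argument. In all three cases, the number of rounds is $\widetilde O(J^4\|\alpha\|_1^2/(\kappa^4\Lambda^2))$.
\end{proof}

\subsection{Sample complexity}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use units in which $\kappa=\Lambda=1$, so that $\eps\le1$ and $\Delta\le2$. Assume for now that all measurements are exact.

\emph{Accuracy of the estimates.} Because of the abort rule, every run has $O(1/\eps)$ resets of $g$ and $O(\eps^{-3/2})$ Hessian averages. For a step along $v$,
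\begin{equation}
\nabla f(\theta+hv)-\nabla f(\theta)=h\,\E_U[\nabla^2f(\theta+Uhv)v].
\end{equation}
Consider the period from the start of one reset, or of the initialization, to the start of the next. During it, the error $g-\nabla f(\theta)$ is a sum of at most $2b$ contributions: $b$ from the gradient estimates and at most $b$ from steps. Each contribution is a martingale difference of norm at most $28/b$ plus a bias of norm at most $\xi/b$.

The biases add up to at most $\eps/16$. By Lemma~\ref{lem:conc}, the martingale stays below $\eps/16$ throughout the period, except with probability $2e^{-\Omega(b\eps^2)}$. Similarly, each Hessian average is within $\sqrt\eps/2+\xi\le\sqrt\eps$ of the true Hessian, except with probability $2Je^{-\Omega(b'\eps)}$. These bounds hold conditionally on the earlier history.

For large $C$, a union bound shows that, with probability at least $1-\delta/2$, we always have $\|g-\nabla f(\theta)\|\le\eps/8$ and all Hessian averages have error at most $\sqrt\eps$. Assume this event.

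\emph{Descent.} In item 2 of the algorithm, $\partial_vf\le-3\eps/4+\eps/8$. By~\eqref{eq:derbounds} and $h\le\eps/24$, the step changes $f$ by at most
\begin{equation}
-\tfrac58\eps h+3h^2\le-\tfrac12\eps h .
\end{equation}
In item 3, $\|\nabla f\|\le7\eps/8$. If the algorithm returns, then $\nabla^2f\succeq-14\sqrt\eps I$. Otherwise, $\partial_v^2f\le-12\sqrt\eps$, and the algorithm moves a distance $r=\varrho\sqrt\eps$ with $\varrho\in[1/2,1]$. By Taylor's theorem, $f$ changes by at most
\begin{equation}
\eps r-6\sqrt\eps\,r^2+\tfrac{13}3r^3=\eps r\big(1-6\varrho+\tfrac{13}3\varrho^2\big)\le-\tfrac12\eps r .
\end{equation}
The last inequality holds at $\varrho=1/2$ and $\varrho=1$, and hence between them by convexity.

\emph{Counting.} If $m$ steps have been made when item 1 is reached, then $f(\theta)\le f(\theta_0)-\eps m/(2b)$. Thus $m\le2\Delta b/\eps\le4b/\eps$. The algorithm therefore does not abort, and its output satisfies~\eqref{eq:goal}. It uses $m$ Hessian-vector estimates, at most $b+m$ gradient estimates, and at most $1+4\Delta\eps^{-3/2}$ Hessian averages. The number of samples is at most
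\begin{equation}
3\big[b+4\Delta b/\eps+b'(1+4\Delta\eps^{-3/2})\big]=O\big(\lambda(\eps^{-2}+\Delta\eps^{-3})\big).
\end{equation}
Restoring the units gives the stated bound.

\emph{Implementation.} In the original units, every point visited is within $O(\Lambda/\eps)$ of $\theta_0$. Also $1/(\kappa\Lambda)\le1/\eps$ and $1/\kappa\le\|\alpha\|_1/\eps$. Hence $\|G(\theta)\|$ and the maximum number $\mathcal N$ of measurements are polynomially bounded. The sampled evolution times have exponential tails. Each measurement, including its Hamiltonian simulations and the truncation of these times, can therefore be implemented at polynomial cost with error $\delta/(2\mathcal N)$. This changes the success probability by at most $\delta/2$.
\end{proof}

\begin{remark}[Local Generators]\label{rem:local}\normalfont
Suppose that the $H_k$ and $G_j$ are Pauli strings and that each $G_j$ acts on at most $\ell=O(1)$ qubits. Take $\kappa=\sqrt J$ and $\Lambda=\|\alpha\|_1$. Since $p$ is even and $\rho$ is invariant under the evolution, $\partial_jf=\Tr[G_jX]$ for $X=-\Phi(H)\circ\rho+\langle H\rangle\rho$. Hence also $\partial_v\partial_jf=\Tr[G_j\partial_vX]$.

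Expanding as in Proposition~\ref{prop:der} writes $X$ and $\partial_vX$ as partial traces of $\frac a2\E[U_0\rho^{\otimes3}U_1^\dagger+U_1\rho^{\otimes3}U_0^\dagger]$. Here $a=2\Lambda$ and $a=7\Lambda\|v\|_1$, respectively, and the random unitaries $U_0,U_1$ do not depend on $j$. Run a Hadamard test with these two branches, and then measure each qubit of the first copy in a random Pauli basis. Multiply the classical-shadow estimate~\cite{HKP} of each $G_j$ by $a$ and by the sign from the test. This estimates all $J$ components without bias, and each estimate is bounded by $3^\ell a$.

The first two estimators of Proposition~\ref{prop:est} are thus realized with $7\cdot3^\ell$ in place of $14$. If item 3 of the algorithm simply returns $\theta$, the proof above gives the first and third guarantees in~\eqref{eq:goal} with the same sample bound.
\end{remark}

\subsection{Stationarity without samples}

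\begin{proof}[Proof of Proposition~\ref{prop:free}]
For Hermitian $X$ and $Y$, define the Kubo--Mori covariance $(X,Y)\coloneqq\langle X\circ\Phi(Y)\rangle-\langle X\rangle\langle Y\rangle$. Let $E_a$ be the eigenvalues of $G(\theta)$, let $\rho_a$ be their thermal weights, and put $\bar X=X-\langle X\rangle I$. In the eigenbasis,
\begin{equation}
(X,Y)=\sum_{a,b}\bar X_{ba}\bar Y_{ab}\,\frac{\rho_a+\rho_b}2\,\frac{\tanh((E_a-E_b)/2)}{(E_a-E_b)/2}.
\end{equation}
This form is symmetric and positive semidefinite, and $(H,H)\le\Lambda^2$. By~\eqref{eq:rule} and the Cauchy--Schwarz inequality,
\begin{equation}
|\partial_jf|^2=(H,G_j)^2\le\Lambda^2(G_j,G_j)=-\Lambda^2\partial_j\langle G_j\rangle .
\end{equation}
Since $|\langle G_j\rangle|\le1$, the average of the right side over $\theta_j\in[-R,R]$ is at most $\Lambda^2/R$. Hence $\E\|\nabla f\|^2\le J\Lambda^2/R=\eps^2$.
\end{proof}

\section{Justification for the lower bound}\label{app:lower}

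\subsection{Problem setup}

We first construct instances whose operators have norm at most three, and we rescale them at the end. Let $1/\eta$ be a sufficiently large power of two, and let $T$ be an integer with $1\le T\le1/(40\eta)$. Put
\begin{equation}
d=\lceil20\ln(1/\eta)\rceil,\qquad D=8^d-2,\qquad S=(2/\eta)^d,\qquad\gamma=\frac{\eta}{17d^2},\qquad\nu=T2^{-d/4}.
\end{equation}
As $\eta\to0$, both $\nu\le\eta^2$ and $de^{-d}$ are $o(\gamma)$. Let $q$ be an integer with $2^q\ge2S$.

\emph{Registers.} There are $2d$ sites, divided into an even and an odd register of $d$ sites each. ``Register $t$'' means the register with the parity of $t$, and a superscript $[t]$ restricts a vector to it. Site $i$ carries two spins $x_i,y_i\in\{\pm1\}$ and a variable $w_i\in\{-1,0,1\}$. The variable $w_i$ is stored in $3d$ qubits, with one basis state for each of $\pm1$ and $D$ basis states for $0$. A further $q$ qubits hold a token $z\in[2^q]$.

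\emph{Keys.} Let $c_0=(1,\dots,1)$, and let $c_1,\dots,c_{T+1}$ be independent and uniform in $\{\pm1\}^d$. We index the entries of $c_t$ by the sites of register $t$. An index $t\in\{0,\dots,T\}$ is \emph{present} in $x$ if $x^{[t]}=c_t$. The string $x$ has \emph{level} $t$ if its set of present indices is $\{t\}$ or $\{t-1,t\}$. Other strings have no level.

The keys are \emph{separated} if any two differ in at least $d/4$ places. By Hoeffding's inequality, this fails with probability at most $(T+2)^2e^{-d/8}=o(1)$.

\emph{Tokens.} For each $x$, choose an independent uniform permutation $\pi_x$ of $[2^q]$. Call $\pi_x(z)$ the \emph{rank} of the pair $(x,z)$, and call the pair \emph{valid} if its rank is at most $S$.

If $x$ has level $t$, a valid pair has a \emph{label} $\sigma\in\{\pm1\}^d$, which is a fixed function of its rank and of $c_{t+1}$. We choose this function so that a uniform rank in $[S]$ gives independent entries with $\E\sigma=\eta c_{t+1}$. This is possible because such a rank encodes $d$ independent uniform digits in base $2/\eta$.

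\emph{Operators.} The $2d+1$ generators are the diagonal operators
\begin{equation}
G_i=-(x_i+w_i+y_i/d),\qquad G_*=-\mathbf 1[(x,z)\text{ is valid}].
\end{equation}
If $(x,z)$ is valid, $w=0$, and $x$ has level $t$, then the entry of $H$ is
\begin{equation}
-\Big(1+2\eta t+\frac\eta d\,c_t\cdot y^{[t]}+\frac1d\,\sigma\cdot y^{[t+1]}\Big).
\end{equation}
All other entries of $H$ are zero.

In $\rho(\theta)$, the variables $x_i,y_i,w_i$ and the rank are mutually independent. Their laws do not depend on the keys or the permutations. Let $P_*$ be the probability of validity, which depends only on $\theta_*$. Then $f=-P_*WF$, where
\begin{align}
W&=\prod_i\frac{D}{D+2\cosh\theta_i},&F&=\sum_{t=0}^T\Pr[x\text{ has level }t]\,V_t,\\
V_t&=1+2\eta t+\eta m_t+\eta m_{t+1},&m_t&=\frac1d\sum_{i\in\text{register }t}c_{t,i}\tanh(\theta_i/d).
\end{align}
Since $|m_t|\le1$, the $V_t$ lie in $[0.9,1.1]$ and are nondecreasing in $t$.

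The starting point $\theta_0$ has $\theta_i=d$ on the even register, $\theta_i=0$ on the odd register, and $P_*=1-\eta$. There, $W=1-o(\eta)$ and $V_0\ge1$. For separated keys, the level is zero with probability at least $1-de^{-2d}-T2^{-d}$. As $f\ge-(1+2\eta T+2\eta)$ everywhere, we obtain
\begin{equation}
f(\theta_0)\le-1+2\eta,\qquad f(\theta_0)-\inf f\le6\eta T.\label{eq:start}
\end{equation}

\subsection{Stationary points}

\begin{lemma}[Stationary Points Reveal the Last Key]\label{lem:land}
Suppose that the keys are separated, $f(\theta)\le-0.9$, and $\|\nabla f(\theta)\|\le\gamma/4$. Then $\operatorname{sgn}\theta^{[T]}=c_T$.
\end{lemma}

\begin{proof}
Let $P_t\coloneqq\Pr[x^{[t]}=c_t]$. It suffices to show that $P_T>1/2$.

The energy condition gives $F\ge0.9$ and $P_*W\ge0.8$. In particular, $e^{|\theta_i|}\le8^d$, so $\operatorname{sech}^2(\theta_i/d)\ge\operatorname{sech}^2(\ln8)>1/17$. For a site $i$ in register $t$, we therefore have
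\begin{equation}
0\le c_{t,i}\partial_iP_t\le2P_t,\qquad\eta c_{t,i}\partial_im_t=\gamma_i\coloneqq\frac\eta{d^2}\operatorname{sech}^2(\theta_i/d)\in[\gamma,\eta].\label{eq:signs}
\end{equation}

\emph{Reduction to two keys.} Two indices of the same parity satisfy $P_tP_{t'}\le4^{-d/4}$, because each site where their keys differ contributes a factor of at most $1/4$. In each parity class of $\{0,\dots,T\}$, choose an index with the largest probability, and call the two chosen indices $s<t$. Every other index has probability at most $2^{-d/4}$. Thus some other index is present with probability at most $\nu$.

Keep $s$ and $t$ fixed. Define $\widetilde F$ like $F$, but ignore all other indices when determining the level. Both $F$ and $\widetilde F$ are expectations of $\theta$-independent functions of $(x,y)$ with values in $[0,1.1]$, and these functions agree unless another index is present. The derivative $\partial_i$ of such an expectation is a covariance with $x_i+y_i/d\in[-2,2]$. Hence, at the point $\theta$,
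\begin{equation}
\widetilde F\ge0.9-1.1\nu\ge0.88,\qquad|\partial_iF-\partial_i\widetilde F|\le5\nu .
\end{equation}

We claim that, for every site $i$ and sign $\varsigma\in\{\pm1\}$,
\begin{equation}
\varsigma\,\partial_i\widetilde F\ge\gamma/2\quad\Longrightarrow\quad\Pr[x_i\ne\varsigma]\le e^{-2d}.\label{eq:push}
\end{equation}
If the conclusion fails, then $\varsigma\theta_i\le d$, and so $\varsigma\partial_i\ln W=-2\sinh(\varsigma\theta_i)/(D+2\cosh\theta_i)\ge-e^{-d}$. This gives
\begin{equation}
-\varsigma\partial_if=P_*W\big(\varsigma\partial_iF+F\varsigma\partial_i\ln W\big)\ge0.8\big(\gamma/2-5\nu-1.1e^{-d}\big)>\gamma/4,
\end{equation}
which contradicts stationarity and proves~\eqref{eq:push}.

\emph{Case $t=s+1$.} Here $\widetilde F=P_tV_t+(1-P_t)P_sV_s$, so $P_t+(1-P_t)P_s\ge0.8$. Both $V_s$ and $V_t$ depend on register $t$ only through $\eta m_t$. For $i$ in that register, \eqref{eq:signs} gives
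\begin{equation}
c_{t,i}\partial_i\widetilde F=(V_t-P_sV_s)\,c_{t,i}\partial_iP_t+\big(P_t+(1-P_t)P_s\big)\gamma_i\ge0.8\gamma .
\end{equation}
By~\eqref{eq:push}, $P_t\ge1-de^{-2d}$. If $t=T$, we are done. Otherwise, for $i$ in the other register,
\begin{equation}
c_{t+1,i}\partial_i\widetilde F\ge P_t\gamma_i-(1-P_t)|\partial_i(P_sV_s)|\ge P_t\gamma-3de^{-2d}\ge\gamma/2 .
\end{equation}
By~\eqref{eq:push}, $P_{t+1}>1/2$. Since $t+1=s+2\le T$, this contradicts the choice of $s$.

\emph{Case $t\ge s+3$.} Here $\widetilde F=P_s(1-P_t)V_s+P_t(1-P_s)V_t$. Thus $P_s(1-P_t)+P_t(1-P_s)\ge0.8$, which is equivalent to $(2P_s-1)(2P_t-1)\le-0.6$. We can therefore write $\{s,t\}=\{a,b\}$ with $P_a\ge0.8$ and $P_b\le0.2$. If $a=T$, we are done, so suppose that $a<T$. For $i$ in register $b$,
\begin{equation}
\partial_i\widetilde F=-A\,\partial_iP_b+P_a(1-P_b)\eta\,\partial_im_{a+1}+P_b(1-P_a)\eta\,\partial_im_b,
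\end{equation}
where $A=P_aV_a-(1-P_a)V_b\in(0,1.1]$. By~\eqref{eq:signs},
\begin{equation}
c_{a+1,i}\partial_i\widetilde F\ge(0.64-0.04)\gamma-A\,c_{a+1,i}\partial_iP_b .\label{eq:far}
\end{equation}
Since $b\ne a+1$, there is a site where $c_{a+1,i}=-c_{b,i}$. At that site, the right side of~\eqref{eq:far} is at least $0.6\gamma$, so~\eqref{eq:push} gives $P_b\le e^{-2d}$. The right side of~\eqref{eq:far} is then at least $0.6\gamma-2.2e^{-2d}\ge\gamma/2$ at every site of register $b$. Hence $P_{a+1}>1/2$, which contradicts the choice of $b$.
\end{proof}

\subsection{Cost of finding the last key}

\begin{lemma}[Finding the Last Key]\label{lem:info}
Let $B=\lfloor1/(6\eta^2)\rfloor$. On a random instance, an algorithm with $Q$ queries and $N\le BT$ samples outputs $c_T$ with probability at most
\begin{equation}
2Q\sqrt{\frac{S}{2^q-N}}+\frac{N^2}S+(NT+1)\Big(\frac34\Big)^d.\label{eq:info}
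\end{equation}
\end{lemma}

\begin{proof}
\emph{Removing unsampled tokens.} A sample can be generated by drawing the site variables and a rank $r$, and then setting $z=\pi_x^{-1}(r)$. Keep a record of all sampled triples $(x,z,r)$, hidden from the algorithm. A \emph{modified query} treats every pair outside the record as invalid.

A run with modified queries depends on the permutations only through their recorded values. Conditioned on the record, their remaining values are uniformly arranged. At any time in this run, a measurement of the query register would therefore find an unrecorded valid pair with probability at most $S/(2^q-N)$, averaged over instances.

We now use the hybrid argument of~\cite{BBBV}. Purify all samples and measurements, and let the record control the modified queries. The true and modified queries agree outside the range of the projector $\Pi$ onto unrecorded valid pairs. By telescoping, the final states of the two runs differ in norm by at most $2\sum_{l=1}^Q\|\Pi\psi_l\|$, where $\psi_l$ is the state before query $l$ in the modified run. By Jensen's inequality, the average of this bound is at most the first term of~\eqref{eq:info}.

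\emph{Reduction to a game.} Consider a classical player with unlimited computing power who submits $N$ strings $x$ adaptively. For each one, the player learns its level, if it has one. If the level is $t$, the player also receives a fresh label with independent entries and mean $\eta c_{t+1}$.

This player can simulate the modified run. For each sample, it draws the site variables and the validity bit from their known laws. It picks $z$ uniformly among the tokens not yet used with $x$, and it submits $x$. The answer determines the entries of all operators at every basis state containing $(x,z)$, because $c_t=x^{[t]}$ at level $t$.

Couple the labels of the game to the ranks of the samples. The simulation is then exact until a rank repeats. Each rank has probability at most $1/S$ under every $\rho(\theta)$, so a repeat has probability at most $N^2/S$.

\emph{Analysis of the game.} Divide the submissions into blocks $0,\dots,T-1$ of at most $B$ each. Define a truncated game in which, during block $t$, indices greater than $t$ are ignored when computing levels. The two games agree until some string submitted in a block $t$ has a present index greater than $t$.

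In the truncated game, the player's view through block $t$ is a function of $c_0,\dots,c_t$, of $B$ independent labels with mean $\eta c_{t+1}$, and of independent randomness. The relative entropy between signs of means $\eta$ and $-\eta$ is $\eta\ln\frac{1+\eta}{1-\eta}\le3\eta^2$. By Pinsker's inequality, the two laws of $B$ such signs have total variation distance at most $\sqrt{3B\eta^2/2}\le1/2$. Each entry of $c_{t+1}$ can thus be guessed with probability at most $3/4$.

The $d$ entries are independent experiments, so any guess of $c_{t+1}$ is right with probability at most $(3/4)^d$. A guess of a later key is right with probability $2^{-d}$. By a union bound, the games differ with probability at most $NT(3/4)^d$. In the truncated game, the final output equals $c_T$ with probability at most $(3/4)^d$.
\end{proof}

\subsection{Sample complexity}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
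Choose $\eta\in[C_1L^{5/2}e^{-L},2C_1L^{5/2}e^{-L})$ with $1/\eta$ a power of two, where $C_1$ is a large constant and $C$ is large compared with $C_1$. Then $d\le21L$. Set $T=\lfloor\Delta/(40\Lambda\eta)\rfloor$, which lies in $[1,1/(40\eta)]$ by the hypothesis on $\Delta$. Set $q=n-2d(3d+2)$. Since $n\ge CL^2$, we have $q\ge7n/8$ and $S\le2^{n/8}$. The family consists of the instances with separated keys, rescaled as follows.

Let $J_0=2d+1\le J$ and $m=\lfloor J/J_0\rfloor$. Replace each generator by $m$ copies of itself, each multiplied by $\kappa/(3\sqrt J)$, and add zero generators to reach $J$. Multiply $H$ by $\Lambda/3$, and present it as a single term with coefficient $\Lambda$. Then~\eqref{eq:scales} holds. Samples and queries for the rescaled instance are samples and queries for the original one. By~\eqref{eq:start}, the gap at a corresponding starting point is at most $2\Lambda\eta T\le\Delta$.

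The rescaling multiplies gradient norms by
\begin{equation}
\frac{\kappa\Lambda}9\sqrt{\frac mJ}\ge\frac{\kappa\Lambda}{9\sqrt{2J_0}} .
\end{equation}
A point satisfying~\eqref{eq:weak} therefore corresponds to a point of the original instance with
\begin{equation}
\|\nabla f\|\le9\sqrt{2J_0}\,e^{-L}\le\gamma/4,\qquad f\le-1+2\eta+\tfrac3{40}\le-0.9,
\end{equation}
where the bound by $\gamma/4$ holds for large $C_1$. By Lemma~\ref{lem:land}, the algorithm recovers $c_T$ on a random instance with probability at least $1/2-o(1)$.

Suppose that $N\le BT$. Then $N\le\eta^{-3}$ and $NT\le\eta^{-4}$, whereas $(3/4)^d\le\eta^5$. With $Q=2^{n/4}$, the first term of~\eqref{eq:info} is $O(2^{-n/8})$, and the other two are $O(\eta)$. For large $C$, this contradicts Lemma~\ref{lem:info}. Hence
\begin{equation}
N>BT=\Omega\!\left(\frac{\Delta}{\Lambda\eta^3}\right)=\Omega\!\left(\frac{\kappa^3\Lambda^2\Delta}{\eps^3L^{15/2}}\right),
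\end{equation}
as claimed.
\end{proof}

\end{document}
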